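# Lower Bounds for Thompson Sampling with Unrestricted Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of delayed feedback for Thompson Sampling grows with the number of arms $K$, when delays are i.i.d. and independent of rewards. Wu and Wager (2022) asked whether their linear dependence on $K$ can be reduced to the logarithmic dependence achieved by Successive Elimination. We show that it cannot: in units of the largest product of a delay quantile and a gap, the worst-case cost is $\Theta(K)$. The separation remains polynomial when all arms share one delay distribution and all gaps are of the same order $\Delta$. We construct delays smaller than $d$ for which the regret is $\Omega(d\Delta\sqrt K/\log^2K)$, although it is $O(d\Delta)$ when every reward is delayed by exactly $d$. Faster feedback can therefore multiply the regret of Thompson Sampling by a power of $K$.

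## 1 Introduction

In many bandit experiments, the outcome of an action becomes known only after many further actions have been taken. Thompson Sampling (Thompson, 1933) needs no redesign for this setting, since it can draw from the posterior given whichever rewards have arrived. Empirically, it tolerates delays well (Chapelle and Li, 2011).

Wu and Wager (2022) gave regret guarantees for this algorithm under arbitrary i.i.d. delays. Let arm 1 be optimal, let $\Delta_i$ be the gap of arm $i$, and let $d_i(q)$ be the $q$-quantile of its delay. For any levels $q_i\in(0,1]$, their bound has order

$$\sum_{i\ne1}\frac{\log T}{\Delta_i}\Big(\frac1{q_1}+\frac1{q_i}\Big)+\sum_{i\neq1}\big(d_1(q_1)+d_i(q_i)\big)\Delta_i. \tag{1}$$

Lancewicki et al. (2021, Theorem 2) bound the regret of Successive Elimination by

$$\sum_{i\ne1}\frac{40\log T}{\Delta_i}\Big(\frac1{q_1}+\frac1{q_i}\Big)+\log(K)\max_{i\neq1}\big(d_1(q_1)+d_i(q_i)\big)\Delta_i. \tag{2}$$

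Wu and Wager asked whether a better analysis would give Thompson Sampling the delay term of (2), or whether the two algorithms really differ.

Our main result is that they differ by the largest possible amount: there are instances on which every summand in the delay term of (1) is paid, up to a constant factor. The reason is that Successive Elimination balances the number of *pulls* of competing arms, while Thompson Sampling tends to balance the number of *observations*. A small chance of early feedback can then make it investigate the arms one after another, and wait out each delay separately.

Our first example gives the arms different delay distributions, which invites the conjecture that a shared distribution restores (2). Our second result refutes this as well. With a single delay distribution and equal gaps, Thompson Sampling can sort statistically indistinguishable arms into about $\sqrt K/\log^2K$ groups, and then wait for these groups in turn.

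### 1.1 Related Work

Early guarantees for delayed bandits have a delay term that grows polynomially with $K$ (Dudík et al., 2011; Joulani et al., 2013). Algorithms based on elimination avoid this (Lancewicki et al., 2021; Schlisselberg et al., 2025, 2026).

Two earlier lower bounds are closest to ours. Lancewicki et al. (2021, Theorem 1) show that UCB can suffer regret $\Omega(Kd)$ under a fixed delay $d$, because it repeats one action until feedback arrives. We also force sequential waiting, but their argument depends on UCB being deterministic. Z. Han (2026, Theorem 7) takes delays inversely proportional to geometrically decreasing gaps, and shows that every learner can be made to pay $\Omega(\log K\cdot\max_{i\ne1} d_i\Delta_i)$. Our first example has the same scaling of delays, with early feedback added. We know of no previous polynomial separation between Thompson Sampling and (2).

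Positive results for Thompson Sampling with unusual information flows cover batched updates (Kalkanli and Özgür, 2021; Karbasi et al., 2021) and auxiliary observations (Gur and Momeni, 2019). Its allocation between tied arms is known to be unstable (Kalvit and Zeevi, 2021; Q. Han, 2026), and it can overlook the best action for exponentially long in combinatorial problems (Zhang and Combes, 2021). Our second example exploits related effects. We use the Beta–binomial identity and the comparison with the optimal arm from Agrawal and Goyal (2012, 2017).

## 2 Problem Setup and Background

We use the model of Wu and Wager (2022). In round $t$ the agent pulls an arm $a_t\in[K]$, which generates a reward and a delay $l_t\in\{0,1,\ldots\}\cup\{\infty\}$. The arm and the reward are reported at the end of round $t+l_t$. If $m_t(i)$ counts the pulls of arm $i$ in rounds $1,\dots,t$, the regret is $R_T=\sum_i\Delta_i\,\mathbb E[m_T(i)]$.

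### 2.1 Thompson Sampling under Delay

Let $n_t(i)=|\{s:a_s=i,\ s+l_s<t\}|$ be the number of rewards of arm $i$ available at the *start* of round $t$, and let $S_{i,n}$ be the sum of the first $n$ rewards of that arm to arrive. In round $t$, Thompson Sampling independently draws

$$\theta_i(t)\sim \mathrm{Beta}(S_{i,n}+1,\ n-S_{i,n}+1),\qquad n=n_t(i),$$

and pulls $a_t=\arg\max_i\theta_i(t)$. We write $G_{i,n}(y)$ for the probability that this Beta distribution assigns to $(y,1]$.

## 3 Theoretical Results

We work under the following conditions.

- **Assumption 1:** Arm $i$ has Bernoulli rewards with mean $\mu_i$, and $\Delta_i=\mu_1-\mu_i>0$ for $i\neq1$.
- **Assumption 2:** Given $a_t$, the delay $l_t$ is drawn from a distribution $\mathcal D_{a_t}$, independently of everything else.

By Assumption 2, we may generate an i.i.d. *reward sequence* for each arm in advance, and read its next entry whenever a reward of that arm arrives. Let $\mathcal F_t$ contain the posterior samples, actions and delays of rounds $1,\ldots,t$, and the entries read by the end of round $t$. Given $\mathcal F_t$, the unread entries are still independent Bernoulli variables with their original means. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

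### 3.1 Arm-dependent delays

**Theorem 1.** *There are universal constants $B,C,c>0$ with the following property. Let $K\ge2$, and let $D\ge C\,10^{4K}$ be an integer. Give arm 1 mean $1/2$ and no delay. For $2\le i\le K$, set*

$$\Delta_i=100^{1-i},\qquad d_i=D/\Delta_i,\qquad \epsilon_i=B/(D\Delta_i),$$

*and give arm $i$ delay $0$ with probability $\epsilon_i$ and delay $d_i$ otherwise. Then, for all $T\ge d_K$, Thompson Sampling has*

$$R_T\ \ge\ c\sum_{i=2}^K d_i\Delta_i\ =\ c\,(K-1)D.$$

At $T=d_K$, the bound (2) with all $q_i=1$ is $O(D\log K)$. The two algorithms are thus separated by a factor of order at least $K/\log K$.

The detailed bound behind (1) multiplies the delay quantiles by further gap-dependent factors. To show that Theorem 1 is sharp, we record a version without them.

**Proposition 2.** *Under Assumptions 1 and 2, for all $T\ge2$ and $q_i\in(0,1]$,*

$$R_T\le\sum_{i\ne1}\big(d_1(q_1)+d_i(q_i)\big)\Delta_i+C\log T\sum_{i\ne1}\Big(\frac1{q_i\Delta_i}+\frac1{q_1\Delta_i^4}\Big).$$

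*Proof.* See Appendix B.

**Corollary 3.** *Let $f(K)$ be the infimum of the numbers $f$ for which Thompson Sampling satisfies*

$$R_T\le h(\mu,q)\log T+f\cdot\max_{i\ne1}\big(d_1(q_1)+d_i(q_i)\big)\Delta_i$$

*for some finite function $h$ and all $K$-armed instances, levels $q$ and horizons $T\ge2$. Then $c(K-1)\le f(K)\le K-1$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, take $q_i=1$ and $T=d_K$ in Theorem 1, and let $D\to\infty$. The means do not depend on $D$. ∎

The proof of Theorem 1 uses two lemmas, both proved in Appendix A. The first limits how often an arm is pulled because of a high posterior sample.

**Lemma 4.** *Let $\mu_j+\gamma\le y\le1$ with $\gamma>0$, let $T\geq 2$, and put $U_j=|\{t\le T:a_t=j,\ \theta_j(t)>y\}|$. Then $\mathbb E[G_{j,n}(y)]\le e^{-n\gamma^2}$ for all $n$. Moreover:*

*(a) $\mathbb E[U_j]\le d_j(q)+\lceil2\gamma^{-2}\log T\rceil/q+1$ for all $q\in(0,1]$.*

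*(b) If arm $j$ has delay zero with probability $\epsilon>0$, then for all $\eta\in(0,1]$,*

$$\mathbb E[U_j]\le\eta T+\frac{2+\log(1/\eta)}{\epsilon\gamma^2}.$$

The second says that an arm with few observations produces high samples often enough.

**Lemma 5.** *There is a universal constant $C_0\ge1$ such that, if $y=\mu_i+2\gamma\in[1/4,3/4]$ with $\gamma>0$, and $N=\gamma^{-2}$ is an integer, then*

$$\mathbb P\Big[\sum_{n=0}^{N-1}\frac1{G_{i,n}(y)}\le C_0N\Big]\ge\frac12.$$

**Proof of Theorem 1.** Take $B=16C_0$. Fix $i\ge2$, and put $y=1/2+\Delta_i$ and $N=\Delta_i^{-2}$, so that $\epsilon_id_i=BN$. It suffices to show that $m:=\mathbb E[m_{d_i}(i)]\ge cd_i$.

Let $U$ count the rounds $t\le d_i$ in which an arm other than $i$ is pulled with a sample above $y$. We apply Lemma 4 with $\gamma=\Delta_i$ and horizon $d_i$. For $j<i$ we use part (a) with $q=1$. For $j=i+k$ we use part (b) with $\eta=100^{-k}$, noting that $N/\epsilon_j=100^{-k}d_i/B$. This gives

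$$\mathbb E[U]\le\frac{d_i}{99}+K(2N\log d_i+2)+d_i\sum_{k\ge1}100^{-k}\Big(1+\frac{2+k\log100}{16}\Big).$$

We have $N/d_i\le D^{-1/2}$, $K\le\log D$ and $d_i\le D^2$. The middle term is therefore at most $d_i/100$ when $C$ is large, and so $\mathbb E[U]\le d_i/16$.

Call round $t$ *contested* if $\mathbb P[\max_{j\ne i}\theta_j(t)>y\mid\mathcal F_{t-1}]>1/2$. Every round $t\le d_i$ belongs to at least one of three classes.

- *Contested rounds.* With conditional probability at least $1/2$, such a round is counted by $U$ or by $m_{d_i}(i)$. Their expected number is at most $2m+d_i/8$.

- *Rounds with $n_t(i)\ge N$.* Up to round $d_i$, the only available rewards of arm $i$ are those with delay zero. Hence $\mathbb P[n_t(i)\ge N]\le\epsilon_im/N$, and the expected number of these rounds is at most $Bm$.

- *Uncontested rounds with $n_t(i)<N$.* Condition on all reward sequences. In an uncontested round with $n_t(i)=n$, arm $i$ is pulled and reports immediately with probability at least $\epsilon_iG_{i,n}(y)/2$. The expected number of uncontested rounds at count $n$ is thus at most $2/(\epsilon_iG_{i,n}(y))$. On the event of Lemma 5, these bounds sum to at most $2C_0N/\epsilon_i=d_i/8$. The complementary event contributes at most $d_i/2$ in expectation.

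Adding up, $d_i\le(B+2)m+3d_i/4$. Therefore $m\ge d_i/(4B+8)$. ∎

### 3.2 A shared delay distribution

We now remove all differences between the delay distributions, and all differences of scale between the gaps. Asymptotic notation refers to $K\to\infty$.

**Theorem 6.** *For every sufficiently large $K$, there are an integer $d$, a number $\Delta>0$ and a distribution $\mathcal D$ on $\{0,\dots,d-1\}$ with the following properties. The horizon $T=d\lceil\sqrt K/\log^2K\rceil$ satisfies*

$$K\log T/\Delta=o(d\Delta). \tag{3}$$

*Suppose that all arms have delay distribution $\mathcal D$, that $\mu_1=1/2+2\Delta$, and that $\mu_2,\dots,\mu_K$ are any numbers in $[1/2,1/2+\Delta]$. Then, with probability $1-o(1)$, Thompson Sampling pulls no arm more than $2d$ times in the first $T$ rounds. In particular,*

$$R_T\ge(1-o(1))\,\frac{\sqrt K}{\log^2K}\,d\Delta.$$

*Proof.* See Appendix C.

By (3), the bound (2) is $O(d\Delta\log K)$ on this instance. We can also compare Thompson Sampling with itself.

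**Corollary 7.** *In the setting of Theorem 6, lengthening every delay to exactly $d$ reduces the regret of Thompson Sampling to at most $5d\Delta$.*

*Proof.* The first $d$ actions are now independent and uniform. By (3), $d\Delta^2/K\gg\log T$. So with probability at least $1-1/T$, every arm has at least $d/(2K)$ observations from round $2d+1$ onward.

Put $y=\mu_1-\Delta/2$. Lemma 4 gives $\mathbb E[G_{i,n}(y)]\le e^{-n\Delta^2/4}$ for $i\ne1$. Exchanging successes and failures gives the same bound for $\mathbb E[1-G_{1,n}(y)]$. The expected number of suboptimal pulls after round $2d$ is therefore at most $1+KT^2e^{-d\Delta^2/(8K)}\le2$. Hence $R_T\le2\Delta(2d+2)\le 5d\Delta$. ∎

**Remark:** The distribution $\mathcal D$ is nearly deterministic, in that a delay exceeds $(1-o(1))d$ with probability $1-o(1)$. Its thin left tail acts in three stages.

1. Rare immediate feedback stops different arms at different times, which spreads out their early pull counts.
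2. The delay distribution function then grows exponentially, so almost all arriving rewards come from those early pulls. Posterior sampling turns the moderate differences in early counts into geometrically spaced pull rates.
3. The least-sampled group now has the widest posteriors, and it keeps the better-sampled groups from being played until its own rewards arrive. The next group then takes over.

To keep $M$ groups waiting, each group needs roughly $M$ arms, up to logarithmic factors. This is the source of $\sqrt K$.

## 4 Discussion

The linear dependence on $K$ in the delay term of Wu and Wager (2022) belongs to Thompson Sampling itself and cannot be removed by a better analysis. A polynomial dependence persists under a shared delay distribution, where regret can also increase sharply when rewards arrive sooner.

These are worst-case results with very small gaps and large constants. The smallest horizon in Theorem 1 has $\log T\asymp K$, and the horizon in Theorem 6 has $\log\log T\asymp\sqrt K$. The examples therefore do not conflict with the good performance reported in simulations with $K=20$, and for the same reason we report no experiments. Nor do they exclude bounds whose delay term is multiplied by powers of $\log T$.

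For a shared delay distribution, we have placed the analogue of $f(K)$ between order $\sqrt K/\log^2K$ and $K-1$. We expect the exponent $1/2$ to be correct, but have not proved this.

## Appendix A: Proofs of Lemmas 4 and 5

We use Hoeffding's maximal inequality, $\mathbb P[\max_{n\le N}\pm(S_{i,n}-n\mu_i)\ge a]\le e^{-2a^2/N}$, and the identity

$$G_{i,n}(y)=\mathbb P[\mathrm{Bin}(n+1,y)\le S_{i,n}\mid S_{i,n}]. \tag{4}$$

**Lemma 8.** *Let $v=((n+1)y-S_{i,n})_+^2/(n+1)$. Then $G_{i,n}(y)\le e^{-2v}$. If $y\in[1/4,3/4]$, then also $G_{i,n}(y)\ge e^{-6v}/4$.*

*Proof.* The upper bound follows from (4) and Hoeffding's inequality. For the lower bound, put $s=S_{i,n}$ and $p=\min\{y,s/(n+1)\}$. A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $\mathbb P[\mathrm{Bin}(n+1,p)\le s]\ge1/2$. Changing measure from $p$ to $y$ and applying Cauchy–Schwarz,

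$$\frac14\le G_{i,n}(y)\Big(1+\frac{(y-p)^2}{y(1-y)}\Big)^{n+1}\le G_{i,n}(y)\,e^{16v/3}.\qquad∎$$

**Proof of Lemma 4.** By (4), $\mathbb E[G_{j,n}(y)]\le\mathbb P[\mathrm{Bin}(n,y)-S_{j,n}\le0]$, where the two variables are independent. Hoeffding's inequality for their $2n$ summands bounds this by $e^{-n\gamma^2}$.

(a) Put $N=\lceil2\gamma^{-2}\log T\rceil$. Let $\sigma$ be the round of the $N$-th pull of arm $j$ whose delay is at most $d_j(q)$. The expected number of pulls of $j$ up to round $\sigma$ is at most $N/q$. For $t>\sigma+d_j(q)$ we have $n_t(j)\ge N$, so these rounds contribute at most $T\sum_{N\le n<T}e^{-n\gamma^2}\le1$. At most $d_j(q)$ rounds lie in between.

(b) Rounds with $G_{j,n_t(j)}(y)\le\eta$ contribute at most $\eta T$. Given the reward sequences, the expected number of pulls of $j$ made at any one value of $n_t(j)$ is at most $1/\epsilon$. Finally, the expected number of $n$ with $G_{j,n}(y)>\eta$ is at most

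$$\sum_{n\ge0}\min\{1,e^{-n\gamma^2}/\eta\}\le\frac{2+\log(1/\eta)}{\gamma^2}.\qquad∎$$

**Proof of Lemma 5.** For $k\ge0$, put $z_k=4+k/24$. With probability at least $1-\sum_ke^{-z_k}\ge1/2$, we have

$$n\mu_i-S_{i,n}\le\sqrt{z_kN2^{-k-1}}\qquad\text{for all $k$ and all }n\le N2^{-k}.$$

Work on this event, and let $N2^{-k-1}<n+1\le N2^{-k}$. Since $n\gamma\le\sqrt n$, we get $(n+1)y-S_{i,n}\le(\sqrt{z_k}+3)\sqrt{n+1}$. Lemma 8 then gives $1/G_{i,n}(y)\le4e^{12z_k+108}=Ce^{k/2}$. There are at most $N2^{-k}$ such values of $n$, and $\sum_k2^{-k}e^{k/2}<\infty$. ∎

## Appendix B: Proof of Proposition 2

Fix $i\ne1$, and put $\gamma=\Delta_i/2$ and $y=\mu_1-\gamma$. A pull of arm $i$ is either counted by $U_i$, which Lemma 4(a) controls, or occurs in a *low* round, one with $\max_j\theta_j(t)\le y$.

Let $O_n=(1-G_{1,n}(y))/G_{1,n}(y)$, let $\mathcal L_n(p)=p^{S_{1,n}}(1-p)^{n-S_{1,n}}$, and let $J=[y+\gamma/3,\,y+2\gamma/3]$. By Jensen's inequality,

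$$O_n\le\frac{\int_0^y\mathcal L_n}{\int_J\mathcal L_n}\le\frac1{|J|^2}\int_0^y\!\!\int_J\frac{\mathcal L_n(p)}{\mathcal L_n(p')}\,dp'\,dp.$$

For $p\le y$ and $p'\in J$,

$$\mathbb E\Big[\frac{\mathcal L_n(p)}{\mathcal L_n(p')}\Big]=\Big(1-\frac{(p'-p)(\mu_1-p')}{p'(1-p')}\Big)^n\le e^{-4n\gamma^2/9}.$$

Thus $\mathbb E[O_n]\le(3/\gamma)e^{-4n\gamma^2/9}$, and $O^*=\sup_nO_n$ has $\mathbb E[O^*]\le C\gamma^{-3}$.

Condition on the reward sequences and on $\mathcal F_{t-1}$. Let $Q$ be the conditional probability that all samples other than $\theta_1(t)$ are at most $y$, and write $G=G_{1,n_t(1)}(y)$. The round is low with probability $Q(1-G)\le O^*QG$, and arm 1 is pulled with probability at least $QG$.

Put $N=\lceil3\gamma^{-2}\log T\rceil$, and let $\sigma$ be the round of the $N$-th pull of arm 1 with delay at most $d_1(q_1)$. By the preceding comparison, the expected number of low rounds up to $\sigma$ is at most $\mathbb E[O^*]N/q_1$. After round $\sigma+d_1(q_1)$, it is at most $T\sum_{n\ge N}\mathbb E[O_n]\le C\gamma^{-3}$. Hence

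$$\mathbb E[m_T(i)]\le d_1(q_1)+d_i(q_i)+C\log T\Big(\frac1{q_i\gamma^2}+\frac1{q_1\gamma^5}\Big).$$

Multiply by $\Delta_i$ and sum over $i$. ∎

## Appendix C: Proof of Theorem 6

All inequalities below are for sufficiently large $K$, uniformly over the permitted means. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### C.1 The construction

Set

$$L=\lceil\log K\rceil,\qquad M=2\lceil\sqrt K/\log^2K\rceil,\qquad\beta=2^{\lceil\sqrt K\rceil},\qquad\delta=e^{-\beta/4},$$

$$\epsilon=\exp\{4L-\beta^{10}-2\beta(\beta^{10}-1)\},\qquad b=\lfloor K/(16L\epsilon)\rfloor.$$

The time scales and the gap are

$$t_0=4Lb,\quad w=\beta b,\quad t_1=\beta^{10}b,\quad t_2=\beta^{20}b,\quad d=\beta^{30}b,\quad T=Md/2,\quad\Delta=\beta^6/\sqrt d.$$

Let $\phi$ be continuous and piecewise linear, with $\phi(0)=0$ and the following slopes.

| Interval | $[0,t_0]$ | $[t_0,t_1]$ | $[t_1,t_2]$ | $[t_2,d]$ | $[d,\infty)$ |
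|---|---|---|---|---|---|
| Slope | $0$ | $1/b$ | $\beta/t_1$ | $\beta/t_2$ | $0$ |

Put $F(u)=\epsilon e^{\phi(u)}$. The choice of $\epsilon$ makes $F(d)=1$. Define $\mathcal D$ by $\mathbb P[l<u]=F(u)$ for integers $u\ge1$.

We have $\epsilon b\asymp K/L$, $\epsilon t_0\le K/4$ and $\log T\le3\beta^{11}$. Since $d\Delta^2=\beta^{12}$, condition (3) holds.

Define $\Lambda_t(i)=\sum_{s<t}1\{a_s=i\}F(t-s)$. We use three events, each of which requires its inequality for all arms $i$:

$$\begin{aligned}
E_1&:\quad |n_t(i)-\Lambda_t(i)|\le\delta\Lambda_t(i)+\delta^{-2}&&\text{for } t\le T,\\
E_2&:\quad |S_{i,n}-S_{i,n'}-(n-n')\mu_i|\le\beta^6\sqrt{n-n'}&&\text{for } 0\le n'<n\le T,\\
E_3&:\quad S_{i,n}\le n\mu_i+\sqrt{Kn}&&\text{for } n\le T.
\end{aligned}$$

For fixed $t$ and $i$, the terms $1\{a_s=i\}(1\{l_s<t-s\}-F(t-s))$ are martingale differences in $s$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

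$$\mathbb E\exp\{\pm\delta(n_t(i)-\Lambda_t(i))-\delta^2\Lambda_t(i)\}\le1.$$

Hence $\mathbb P[\neg E_1]\le2KTe^{-1/\delta}\le\delta$. Hoeffding's inequality gives $\mathbb P[\neg E_2]\le2KT^2e^{-2\beta^{12}}\le\delta$. Its maximal form on dyadic ranges of $n$ gives $\mathbb P[\neg E_3]\le K(1+\log_2T)e^{-K}=o(1)$.

### C.2 Immediate feedback breaks the symmetry

Define the $\mathcal F_w$-measurable quantities

$$x_i=\frac Kb\sum_{s\le w}e^{-s/b}\,1\{a_s=i\},\qquad \psi_i=\mathbb P_W\Big[i=\arg\max_j\frac{W_j}{\sqrt{x_j}}\Big].$$

Here $W_1,\ldots,W_K$ are auxiliary independent standard normals, and $\mathbb P_W$ averages over them alone. Note that $x_i\le K$.

**Lemma 9.** *There are an event $\mathcal S\in\mathcal F_w$ of probability $1-o(1)$ and disjoint $\mathcal F_w$-measurable sets of arms $H_1,\dots,H_M$, with union $H$, such that on $\mathcal S$:*

*(i) every $x_i$ is at least $1/\beta$, and at most $e^{2\beta}$ rewards have arrived by the end of round $w$;*

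*(ii) $|H_r|\ge cL\sqrt K$ for all $r$, and $\psi_i\ge1/\beta$ for all $i\in H$;*

*(iii) $\psi_i\ge K^2\psi_j$ whenever $j\in H_r$, $i\in H_{r'}$ and $r'>r$.*

*Proof.* We discard finitely many $\mathcal F_w$-measurable events of probability $o(1)$, and let $\mathcal S$ be what remains. The expected number of arrivals by the end of round $w$ is at most $wF(w)\le K\beta e^\beta$. Markov's inequality gives the second part of (i).

*Pull probabilities.* In rounds $t\le t_0$, only rewards with delay zero arrive. Their number is binomial with mean at most $K/4$, so we may assume that it is at most $K/2$. Call an arm *fresh* if it has no observations, and *stalled* if it has exactly one observation and that observation is a failure.

Consider a round in which at most $K/2$ rewards are available. At least $K/2$ arms are fresh, and they have a common conditional pull probability $\pi_t\le2/K$. A posterior based on $n$ observations is stochastically dominated by the maximum of $n+1$ uniforms, so $\pi_t\ge2/(3K)$. A stalled arm is pulled only if a $\mathrm{Beta}(1,2)$ variable exceeds $k\ge K/2$ uniforms. This has probability $2/((k+1)(k+2))\le8/K^2$.

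*Weighted counts.* Let $\zeta_i$ be the first round in which arm $i$ is pulled with delay zero. Call arm $i$ *marked* if $\zeta_i\le b$ and the arm is stalled in all rounds of $(\zeta_i,t_0]$. For integers $0\le\zeta\le\zeta'\le b$, the function $\chi(\zeta)=(K/b)\sum_{s\le\zeta}e^{-s/b}\pi_s$ satisfies

$$\frac{\zeta'-\zeta}{5b}\le\chi(\zeta')-\chi(\zeta)\le\frac{2(\zeta'-\zeta)}b. \tag{5}$$

Replacing the indicators in $x_i$ by their conditional expectations causes a martingale error of variance at most $K^2/b$. By Chebyshev's inequality, we may assume that all $K$ errors are at most $K^{-3}$. Rounds after $t_0$ contribute at most $Ke^{-4L}\le K^{-3}$. We may also assume that $\min_i\zeta_i\ge b/K^2$, since this fails with probability at most $\epsilon b/K^2$. It follows that

$$x_i\ge\frac{\min\{\zeta_i,b\}}{6b}\quad\text{for all } i,\qquad\quad |x_i-\chi(\zeta_i)|\le\frac9K\quad\text{for marked } i. \tag{6}$$

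In particular $x_i\ge1/(6K^2)$, which completes (i).

*The groups.* Put $\lambda^2=\sqrt KL^{-3/4}$, and define the disjoint intervals

$$J_0=\Big(0,\frac b{\lambda^2}\Big],\qquad J_r=\Big(b-\frac{(2r-1)b}{2M},\ b-\frac{(r-1)b}M\Big]\quad(1\le r\le M).$$

For $0\le r\le M$, let $H_r$ consist of the marked arms with $\zeta_i\in J_r$.

While at most $K/2$ rewards are available, each round turns a fresh arm into a stalled one with conditional probability at least $\frac K2\cdot\frac2{3K}\cdot\frac\epsilon3=\frac\epsilon9$. Over the same period, the expected number of stalled arms that receive a second reward by round $t_0$ is at most $t_0\epsilon K\cdot8/K^2\le2$. By Chernoff's and Markov's inequalities, we may assume that each $J_r$ produces at least $\epsilon|J_r|/19$ stalled arms, and that at most $L$ of these arms fail to be marked. Thus

$$|H_0|\ge c\sqrt KL^{-1/4},\qquad|H_r|\ge cL\sqrt K\quad(r\ge1).$$

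*A lower bound on $\psi_i$.* Put $\kappa^2=\sqrt{K/L}$. By (6),

$$\sum_je^{-\kappa^2x_j/2}\le Ke^{-\kappa^2/12}+\sum_{s\le b}1\{l_s=0\}\,e^{-\kappa^2s/(12b)}.$$

The last sum has expectation at most $12\epsilon b/\kappa^2\le\kappa^2$. We may therefore assume that the left side is at most $\frac12\sqrt KL^{-1/3}$. Marked arms have $x_i\le3$, and $\Phi(z)\ge\exp(-e^{-z^2/2})$ for $z\ge0$. So, for $i\in H$,

$$\psi_i\ge\bar\Phi(\kappa\sqrt3)\prod_{j\ne i}\Phi(\kappa\sqrt{x_j})\ge\exp(-\sqrt KL^{-1/3})\ge1/\beta. \tag{7}$$

This proves (ii).

*Separation.* Let $j\in H_r$ and $i\in H_{r'}$ with $r'>r\ge1$. Then $\zeta_j-\zeta_i\ge b/(2M)$, so (5) and (6) give $x_j-x_i\ge1/(11M)$.

Put $V=\max_{h\ne i,j}W_h/\sqrt{x_h}$. Every $h\in H_0$ has $x_h\le4/\lambda^2$. Together with (7), this gives

$$\mathbb P_W[V<\lambda]\le\Phi(2)^{|H_0|}\le K^{-3}\psi_i.$$

Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,

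$$\psi_j\le K^{-3}\psi_i+e^{-\lambda^2/(22M)}\,\mathbb E_W\big[1\{V\ge\lambda\}\bar\Phi(V\sqrt{x_i})\big].$$

The last expectation is at most $2\psi_i$, because arm $i$ attains the maximum whenever $W_i/\sqrt{x_i}>V\ge\lambda$ and $W_j<0$. As $\lambda^2/M\asymp L^{5/4}$, part (iii) follows. ∎

### C.3 The numbers $\psi_i$ become pull rates

**Lemma 10.** *With probability $1-o(1)$, the event $\mathcal S$ holds and*

$$\psi_is/4-\beta^4b\le m_s(i)\le3\psi_is+\beta^4b\qquad\text{for all } i\in H,\ s\le t_1. \tag{8}$$

*Proof.* Fix $t\in[2w,t_1]$. We first show that, for each arm $i$,

$$\mathbb E\Big[1_{\mathcal S}\,\big|\mathbb P[a_t=i\mid\mathcal F_{t-w}]-\psi_i\big|\Big]\le\delta^{1/4}. \tag{9}$$

*Observation counts.* Work on $\mathcal S$, and put $\nu_j=F(t)bx_j/K$. These numbers are $\mathcal F_w$-measurable. Since $F(t)\ge\epsilon e^{2\beta-4L}$ and $x_j\ge1/\beta$, we have $\nu_j\ge\delta^{-4}$. Since $\nu_j\le bF(t_1)\le be^{-\beta}$ and $b\Delta^2\le1$, we have $\Delta\sqrt{\nu_j}\le\delta$.

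For $s\le w$ we have $F(t-s)=F(t)e^{-s/b}$, and for $w\le s<t$ we have $F(t-s)\le F(t)e^{-\beta}$. Thus $|\Lambda_t(j)-\nu_j|$ and $\Lambda_{t-w+1}(j)$ are both at most $t_1F(t)e^{-\beta}\le\delta^2\nu_j$. On $E_1$, it follows that

$$|n_t(j)-\nu_j|\le2\delta\nu_j,\qquad n_{t-w+1}(j)\le\delta\nu_j. \tag{10}$$

*Reward noise.* Take the first $\lceil\nu_j\rceil$ entries $X$ of the $j$-th reward sequence that are unread at the end of round $t-w$. Let $Z_j$ be the sum of $2X-1$ over these entries, divided by $\sqrt{\nu_j}$. Given $\mathcal F_{t-w}$, the $Z_j$ are independent. By the Berry–Esseen theorem and the bound $\Delta\sqrt{\nu_j}\le\delta$, each has a distribution function uniformly within $C\delta$ of $\Phi$.

By (10), these entries differ from the ones available in round $t$ by two segments, each of length at most $4\delta\nu_j$. So on $E_1\cap E_2$, with $n=n_t(j)$,

$$\Big|\frac{2S_{j,n}-n}{\sqrt{\nu_j}}-Z_j\Big|\le C\beta^6\sqrt\delta\le\delta^{1/3},\qquad|Z_j|\le C\beta^6.$$

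*Posterior noise.* Put $Y_j=2\sqrt{\nu_j}\,(\theta_j(t)-1/2)$. For $|z|\le\delta^{-1/2}$, let $y=1/2+z/(2\sqrt{\nu_j})$. On $E_1\cap E_2$, identity (4) and the Berry–Esseen theorem give

$$\mathbb P[Y_j\le z\mid\mathcal F_{t-1}]=\Phi\bigg(\frac{(n+1)y-S_{j,n}}{\sqrt{(n+1)y(1-y)}}\bigg)+O(\delta)=\Phi(z-Z_j)+O(\delta^{1/3}).$$

By monotonicity in $z$ and the bound on $|Z_j|$, the final approximation holds for all real $z$.

*Combining the approximations.* Consider a $[0,1]$-valued function of independent variables that is monotone in each coordinate. Changing the law of one coordinate changes its expectation by at most the uniform distance between the two distribution functions. Now $a_t=\arg\max_jY_j/\sqrt{x_j}$, because $\nu_j$ is proportional to $x_j$. Hence, on $E_1\cap E_2$,

$$\mathbb P[a_t=i\mid\mathcal F_{t-1}]=\Psi_i(Z)+O(K\delta^{1/3}),\qquad \Psi_i(z):=\mathbb P_W\Big[i=\arg\max_j\frac{W_j+z_j}{\sqrt{x_j}}\Big].$$

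Apply the same principle to replace the $Z_j$ by independent standard normals. This only multiplies the law of every $W_j$ by $\sqrt2$, so

$$\mathbb E[\Psi_i(Z)\mid\mathcal F_{t-w}]=\psi_i+O(K\delta).$$

Since $E_1\cap E_2$ fails with probability at most $2\delta$, we obtain (9).

*Summing over rounds.* Let $\xi_t=1_{\mathcal S}(1\{a_t=i\}-\psi_i)$. By (9), $|\mathbb E[\xi_{t'}\xi_t]|\le\delta^{1/4}$ whenever $2w\le t\le t_1$ and $t'\le t-w$. Therefore

$$\mathbb E\Big[\Big(\sum_{t\le s}\xi_t\Big)^2\Big]\le4ws+\delta^{1/4}s^2\qquad(s\le t_1).$$

For $s\ge\beta^4b$, Chebyshev's inequality gives $\mathbb P[\mathcal S,\ |m_s(i)-\psi_is|>s/(2\beta)]\le C/\beta$. Take a union bound over all arms and over the $O(\sqrt K)$ times $s=2^k\beta^4b\le t_1$, which include $t_1$. At these times, $\psi_is/2\le m_s(i)\le3\psi_is/2$ for $i\in H$. Monotonicity of $m_s(i)$ gives (8) at intermediate times, and (8) is trivial for $s<\beta^4b$. ∎

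### C.4 The groups wait in turn

Put $\tau_0=t_1$, $\tau_1=t_2$, and $\tau_r=rd/2$ for $2\le r\le M$. We call $(\tau_{r-1},\tau_r]$ *epoch* $r$. Pulls made during an epoch are almost invisible within it:

$$F(t-s)\le e^{-\beta/2}F(t)\qquad\text{if }\tau_{r-1}<s<t\le\tau_r. \tag{11}$$

For $r=1,2$, this holds because $\phi$ has slope at least $\beta/\tau_{r-1}$ on $[t_0,\tau_r]$, and $t_0\le\tau_{r-1}/2$. For $r\ge3$, it holds because $F(t)=1$ and $F(d/2)\le e^{-\beta}$.

Work on $\mathcal S$. Put $t_*=t_1+\beta^6b$. For $t>t_*$ and $i\in H$, define

$$\rho_i(t)=\psi_i\sum_{s=1}^{t_1}F(t-s).$$

After $t_1$, the slope of $\phi$ is at most $1/(\beta^9b)$. Hence $F(t-s)\ge F(t)/e$ for $s\le\min\{t-t_1,\beta^9b\}$. Using $\psi_i\ge1/\beta$, we get

$$\rho_i(t)\ge\beta^5bF(t)/e\quad(t>t_*),\qquad\quad\rho_i(t)\ge\beta^8bF(t)/e\quad(t>t_2). \tag{12}$$

We also have $e^{4\beta}\le bF(t_1)\le\rho_i(t)\le t_1$.

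For $t>t_*$ in epoch $r$, let $\bar\rho(t)=\max_{j\in H_r}\rho_j(t)$, and call the round *exceptional* if

$$n_t(a_t)\ge K^2\bar\rho(t)/5.$$

Let $\sigma$ be the round in which the number of exceptional rounds reaches $\beta^6b$, with $\sigma=\infty$ if this does not happen by round $T$. Let $\mathcal G$ be the intersection of $E_1$, $E_3$ and the event of Lemma 10. Then $\mathbb P[\mathcal G]=1-o(1)$.

**Lemma 11.** *On $\mathcal G$, if $t_*<t\le\min\{\sigma,T\}$ and $t$ lies in epoch $r$, then*

$$\rho_i(t)/5\le n_t(i)\le4\rho_i(t)\qquad\text{for all } i\in H_r\cup\dots\cup H_M. \tag{13}$$

*Proof.* We use induction on $t$, and split $\Lambda_t(i)$ according to the time $s$ of the pull.

- *Pulls with $s\le t_1$.* The weight $F(t-s)$ is nonincreasing in $s$ and at most $F(t)$. Summation by parts and (8) place their contribution between $\rho_i(t)/4-\beta^4bF(t)$ and $3\rho_i(t)+\beta^4bF(t)$.

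- *Pulls with $t_1<s\le\tau_{r-1}$.* These exist only if $r\ge2$, in which case $t>t_2$. Any such pull after $t_*$ occurs in an earlier epoch. By the induction hypothesis and Lemma 9(iii), it has $n_s(i)\ge\rho_i(s)/5\ge K^2\bar\rho(s)/5$, and so it is exceptional. There are thus at most $2\beta^6b$ of these pulls, and they contribute at most $2\beta^6bF(t)$.

- *Pulls with $s>\tau_{r-1}$.* By (11), these contribute at most $Te^{-\beta/2}F(t)\le bF(t)$.

By (12), all error terms are $o(\rho_i(t))$. Thus $\Lambda_t(i)/\rho_i(t)$ lies in $[1/4-o(1),\,3+o(1)]$, and $E_1$ gives (13). ∎

It remains to show that exceptional rounds are rare. Fix $t>t_*$ in epoch $r$. Let $\mathcal B_t\in\mathcal F_{t-1}$ be the event that $\mathcal S$ and (13) hold, and that the inequality in $E_3$ holds for every arm $i$ at $n=n_t(i)$. Drop $t$ from the notation $\rho_j(t)$ and $\bar\rho(t)$, and set

$$y=\tfrac12+\bar\rho^{\,-1/2}.$$

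An exceptional round requires either that some arm with at least $K^2\bar\rho/5$ observations has a sample above $y$, or that all arms in $H_r$ have samples at most $y$.

For the first possibility, note that $\Delta\sqrt{\bar\rho}\le\Delta\sqrt{t_1}=\beta^{-4}$. Hence $y-\mu_i\ge1/(2\sqrt{\bar\rho})$ for every arm. On $\mathcal B_t$, an arm with $n\ge K^2\bar\rho/5$ observations therefore satisfies

$$(n+1)y-S_{i,n}\ge\sqrt n\Big(\frac K{2\sqrt5}-\sqrt K\Big)\ge\sqrt{K(n+1)}.$$

By Lemma 8, the first possibility has conditional probability at most $Ke^{-2K}$.

For the second possibility, define

$$g_j=\min\{G_{j,n}(y):\rho_j/5\le n\le4\rho_j\},\qquad j\in H_r.$$

On $\mathcal B_t$, its conditional probability is at most $\prod_{j\in H_r}(1-g_j)$.

Now condition only on $\mathcal F_w$, on the event $\mathcal S$. This fixes $H_r$, $y$ and the $\rho_j$, so the $g_j$ are independent. At most $e^{2\beta}\le\sqrt{\rho_j}$ entries of each sequence have been read, and $\mu_j\ge1/2$. By Kolmogorov's maximal inequality for the unread entries, with probability at least $3/4$,

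$$S_{j,n}\ge n/2-3\sqrt{\rho_j}\qquad\text{for all } n\le4\rho_j.$$

In that case $(n+1)y-S_{j,n}\le8\sqrt{\rho_j}$ for these $n$. Lemma 8 applies with $v\le320$ throughout the range defining $g_j$, and gives $g_j\ge c$. Lemma 9(ii) now yields

$$\mathbb E\Big[1_{\mathcal S}\prod_{j\in H_r}(1-g_j)\Big]\le e^{-cL\sqrt K}.$$

Combining the two possibilities,

$$\mathbb P[\mathcal B_t,\ t\text{ is exceptional}]\le Ke^{-2K}+e^{-cL\sqrt K}\le\beta^{-26}.$$

On $\mathcal G\cap\{\sigma\le T\}$, Lemma 11 shows that there are at least $\beta^6b$ exceptional rounds in which $\mathcal B_t$ holds. Markov's inequality gives

$$\mathbb P[\mathcal G,\ \sigma\le T]\le\frac{T\beta^{-26}}{\beta^6b}\le\frac M{\beta^2}=o(1).$$

Finally, suppose that $\mathcal G$ holds and $\sigma>T$, and fix any arm $i$. All delays are below $d$, so at most $K^2t_1+d$ pulls of $i$ are made while $n_t(i)<K^2t_1$. Every other pull of $i$ occurs after $t_*$ and is exceptional, since $\bar\rho(t)\le t_1$. Hence

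$$m_T(i)\le d+K^2t_1+\beta^6b\le2d.$$

Applying this to arm 1, and recalling that every gap is at least $\Delta$, we conclude that

$$R_T\ge(1-o(1))\,\Delta\,(T-2d)\ge(1-o(1))\,\frac{\sqrt K}{\log^2K}\,d\Delta.\qquad∎$$
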